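# Learning Inclusion Optimal Multivariate Regression Chain Graphs without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that learns an inclusion optimal multivariate regression chain graph (MVR CG) from any distribution with the composition property. This solves a problem posed by Javidian and Valtorta (2018). Suppose that the returned graph has $n$ vertices, each with at most $k$ parents and neighbors in total. The algorithm then uses $O(n^{k+5})$ independence tests. If the intersection property also holds, as it does for every regular Gaussian distribution, $2^{k+O(\log^2k)}n^5\log n$ tests suffice, and the factor $2^k$ is necessary. The running time is within a polynomial factor of these bounds. We also show that deciding whether a *given* MVR CG of bounded degree is inclusion optimal is coNP-complete. Hence, unless P = NP, the local improvement step used for Bayesian networks has no efficient counterpart for MVR CGs. Finally, without composition, exponentially many tests are needed even when $k=3$.

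## 1 Introduction

A probabilistic graphical model records conditional independencies in a graph. Bayesian networks use directed acyclic graphs (DAGs). Chain graphs add a symmetric kind of edge and have three standard interpretations, known as LWF, AMP and MVR. In the MVR interpretation (Cox and Wermuth, 1993), the symmetric edge is bidirected and can stand for a hidden common cause.

The known efficient algorithms for learning MVR CGs assume *faithfulness*, meaning that some MVR CG displays exactly the independencies of the distribution. They include the PC-like algorithm (Sonntag and Peña, 2012), its order-independent versions (Javidian et al., 2019), and the decomposition-based algorithm of Javidian and Valtorta (2018), which builds on Xie et al. (2006). Algorithms for larger classes of mixed graphs, such as that of Claassen et al. (2013), make the corresponding assumption.

Faithfulness can fail even for generic parameters, because MVR CGs are not closed under marginalization or conditioning. The *composition property* is much weaker. It holds for every Gaussian distribution, and for every distribution obtained from a faithful Bayesian network by hiding variables and selecting on variables (Chickering and Meek, 2002). Under composition the target is an *inclusion optimal* graph: one that displays only true independencies, and a maximal set of them.

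Such graphs can be learned for DAGs (Chickering and Meek, 2002) and for LWF chain graphs (Peña et al., 2014). Both results rest on Meek's conjecture, proved for DAGs by Chickering (2002), which implies that a graph that is not optimal can be improved by a local change. Peña (2014) showed that this technique fails for MVR CGs, and Javidian and Valtorta (2018) left learning under composition as an open problem. Exact solvers (Sonntag et al., 2015; Kook and Mogensen, 2026) optimize the fit to a list of test results. However, the full list has exponential length, and these solvers have no polynomial time guarantee.

In this paper we solve the problem in two phases. The first phase repeatedly decomposes a complete graph and produces an ordering of the variables. This ordering is valid simultaneously for every sparse MVR CG that could still improve on the decomposition. The second phase adds the variables in that order, attaching each with as few edges as possible. Ordered partitions into ancestral sets (Franquesa Monés et al., 2026) and removable orderings (Mokhtarian et al., 2023) have been used under faithfulness. The new difficulty is that there is no true graph, and different true independencies may call for incompatible orderings.

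Section 2 fixes notation. Section 3 constructs the ordering, and Section 4 gives the learning algorithm. Section 5 discusses its complexity, Section 6 states two impossibility results, and Section 7 concludes. The proofs are in Appendices A and B.

## 2 Definitions and Concepts

Let $V$ be a set of $n\ge2$ variables. We omit braces around singletons.

An *MVR CG* is a simple graph with directed and bidirected edges and no partially directed cycle. Equivalently, it has a *level function* $\ell:V\to\mathbb R$, with $\ell(a)<\ell(b)$ if $a\to b$ and $\ell(a)=\ell(b)$ if $a\leftrightarrow b$. The skeleton and a level function determine the graph. Its *components* are the connected components of its bidirected part.

The *boundary* $bd(v)$ consists of the parents $pa(v)$ and the *neighbors* $ne(v)=\{u:u\leftrightarrow v\}$. We put
$$\beta(G)=\max_v|bd(v)|.$$
The set $An(X)$ consists of $X$ and its ancestors, and $X$ is *ancestral* if $An(X)=X$. The subgraph induced by $X$ is $G[X]$.

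The *augmented graph* $G^a$ is the undirected graph obtained by making $\tau\cup pa(\tau)$ complete for every component $\tau$. We write $X\perp_GY\mid S$ if $S$ separates $X$ and $Y$ in $G[An(X\cup Y\cup S)]^a$. This is $m$-separation (Richardson and Spirtes, 2002, Theorem 3.18). Let $I(G)$ be the set of these statements. Three facts are immediate.

- **(F1)** If $R$ is ancestral, then $I(G[R])$ is the restriction of $I(G)$ to $R$.
- **(F2)** If $X\perp_GY\mid S$, then $X$ and $Y$ can be enlarged, keeping the separation, until they partition $An(X\cup Y\cup S)\setminus S$.
- **(F3)** If $x\perp_Gy\mid S$ and $R\ni x,y$ is ancestral, then $x\perp_Gy\mid S\cap R$.

A path $a-s-b$ with $a,b$ nonadjacent is an *unshielded triple*. It is a *collider* if $a,b\in bd(s)$. The *pattern* of $G$ is its skeleton together with its unshielded colliders. Two MVR CGs are *equivalent*, meaning $I(G)=I(F)$, exactly when they have the same pattern (Wermuth and Sadeghi, 2012).

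The set $I(p)$ of independencies $X\perp_pY\mid S$ of a distribution $p$ is a *semigraphoid*: it satisfies symmetry, decomposition, weak union and contraction. We use two further properties.

- *Composition:* $X\perp Y\mid S$ and $X\perp Z\mid S$ imply $X\perp Y\cup Z\mid S$.
- *Intersection:* $X\perp Y\mid S\cup Z$ and $X\perp Z\mid S\cup Y$ imply $X\perp Y\cup Z\mid S$.

Every $I(G)$ is a semigraphoid with both properties (Sadeghi and Lauritzen, 2014). **Except in Theorem 5, $p$ is assumed to satisfy composition.** A *test* correctly reports whether $x\perp_py\mid S$. By composition, statements about sets reduce to such tests.

**Definition.** An MVR CG $G$ is an *I-map* if $I(G)\subseteq I(p)$. An MVR CG $F$ *dominates* $G$ if $I(G)\subseteq I(F)\subseteq I(p)$. An I-map is *inclusion optimal* if every MVR CG that dominates it is equivalent to it.

Our first lemma is a version of the local Markov property of Kang and Tian (2009).

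**Lemma 1.** *Let $\ell$ be a level function of $G$.*

(a) *For every $y$, we have $y\perp_G\{x\notin bd(y)\cup y:\ell(x)\le\ell(y)\}\mid pa(y)$.*

(b) *Let $J$ be a semigraphoid with composition. Suppose that every nonadjacent pair can be named $x,y$ so that $\ell(x)\le\ell(y)$ and $x\perp y\mid pa(y)$ is in $J$. Then $I(G)\subseteq J$.*

Thus domination can be checked in polynomial time with at most $n^2$ tests.

**Lemma 2.** *Suppose $I(G)\subseteq I(F)$. Then:*

(a) *vertices adjacent in $F$ are adjacent in $G$;*

(b) *a triple that is unshielded in both graphs is a collider in both or in neither;*

(c) *if $F$ has at least as many edges as $G$, the two are equivalent;*

(d) *$\beta(F)\le\beta(G)$.*

The next lemma supplies the conditioning sets to be tried.

**Lemma 3.** *For $y\notin Z$ there are lists $L_0(y,Z),L_1(y,Z),\dots$, each containing $\emptyset$ and each an initial segment of the next, with the following properties. The members of $L_d(y,Z)$ are subsets of $Z$ of size at most $d$. If $A,B\subseteq Z$ are disjoint, $|A\cup B|\le d$ and $y\perp_pZ\setminus(A\cup B)\mid A$, then some $A'\in L_d(y,Z)$ satisfies*
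$$A'\subseteq A\quad\text{and}\quad y\perp_pZ\setminus(A'\cup B)\mid A'.$$
*The list has length at most $\lambda_d$ and is computed with at most $n\lambda_d$ tests in time $\lambda_dn^{O(1)}$. One can take $\lambda_d=n^d$ in general, and $\lambda_d=2^{d+O(\log^2d)}\log n$ if $p$ satisfies intersection.*

An ordering of an undirected graph is *perfect* if, for each vertex, the earlier vertices adjacent to it form a clique. A graph has a perfect ordering exactly when it is chordal. It then has one that starts with any given clique in any order, and its at most $n$ maximal cliques can be listed in polynomial time (Golumbic, 1980).

## 3 Construction of an Ordering by Decomposition

A single separation tree cannot record that a variable is a collider. We therefore use a sequence of chordal graphs, each conditional on the preceding ones.

Let $U$ be an undirected graph on $V$, and partition $V$ into an ordered sequence of *layers*. An ordering of $V$ is *admissible* if it satisfies two conditions:

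- it lists the layers in order;
- whenever two nonadjacent vertices precede $v$ and are adjacent to $v$, both lie in layers before that of $v$.

If an admissible ordering exists, we call $U$ with its layers a *layering*. Directing the edges of $U$ along an admissible ordering gives a DAG $D$. Its unshielded colliders are the unshielded triples with both ends in earlier layers than the middle vertex. So $I(D)$ depends only on the layering.

For a layer $K$, we always write $W$ for the union of the earlier layers. The layer is *uniform* if all its vertices are adjacent to the same subset $P$ of $W$. In that case $K\perp_DW\setminus P\mid P$, and the admissible ways of ordering $K$ are the perfect orderings of $U[K]$.

Let $K$ be uniform and $T\subseteq K$. A *witness* for $T$ is a pair $(x,y)$ of distinct vertices outside $T$ such that $x\in P\cup K$, $y\in K$, the set $T\cup\{x,y\}$ is a clique of $U$, and
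$$x\perp_py\mid(P\cup T)\setminus x.\tag{1}$$
A set that has a witness is *active*.

**Algorithm 1: Refinement of a layering**

*Input:* a layering and a bound $d$.

1. While some layer $K$ is not uniform, choose an inclusion-maximal set among the sets $\{w\in W:w\text{ is adjacent to }v\}$, $v\in K$. Split $K$ into two layers, placing first the vertices that have this set.
2. For every layer $K$, maximal clique $Q$ of $U[K]$ and $y\in Q$, put $Z=(P\cup Q)\setminus y$. For every $A\in L_d(y,Z)$ and $x\in Z$, test whether $(x,y)$ is a witness for $A\cap Q$. If no witness is found, stop.
3. Search the subsets of an active set found in step 2 for an inclusion-minimal active set $T$. Let $(x,y)$ be a witness for $T$. Let $Q$ be a maximal clique of $U[K]$ containing $(T\cup\{x,y\})\cap K$, and put $S=(P\cup T)\setminus x$.
4. Start with $X=\{x\}$ and $Y=\{y\}$. Add further vertices of $Q\setminus T$ to $X$ or to $Y$, one at a time, for as long as $X\perp_pY\mid S$ can be maintained. Put $Q'=Q\cap(X\cup Y\cup T)$.
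5. Call each connected component $C$ of $U[K\setminus Q]$ a *branch*. Let $N(C)$ be the set of vertices of $P\cup Q$ adjacent to $C$. The branch is *good* if $N(C)\subseteq X\cup S$ or $N(C)\subseteq Y\cup S$. Let $K^-$ be the union of $Q'$ and the good branches.
6. Delete the edges between $X$ and $Y$. Replace $K$ by $K^-$, followed by $K\setminus K^-$ if this is nonempty. Return to step 1.

The algorithm terminates because step 6 always deletes an edge.

**Theorem 1.** *Start from the complete graph with one layer and run Algorithm 1 one or more times, the last time with bound $d$. Let $v_1,\dots,v_n$ be any admissible ordering of the result, and put $V_i=\{v_1,\dots,v_i\}$. Then $D$ is an I-map. Moreover, every MVR CG $F$ that dominates $D$ and has $\beta(F)\le d$ satisfies the following.*

(a) *For each $i$ there is an MVR CG $F_i$ on $V_i$ such that $I(F_i)$ is the restriction of $I(F)$ to $V_i$, $\beta(F_i)\le d$, and $v_i$ has no children in $F_i$.*

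(b) *No witness in the final layering has its statement (1) in $I(F)$.*

## 4 Structural Learning along the Ordering

By Theorem 1(a), every sparse graph dominating $D$ can be built, up to equivalence at each step, by adding childless vertices in one common order. This allows a greedy construction.

**Algorithm 2: Attachment of the vertices**

*Input:* a DAG I-map $D$, a topological ordering $v_1,\dots,v_n$ of $D$, and a bound $d$.

Let $G_0$ be the empty graph. For $i=1,\dots,n$, perform the following steps with $v=v_i$. Then return $G_n$.

1. Put $M=pa_D(v)$. While some $z\in M$ satisfies $v\perp_pz\mid M\setminus z$, remove it from $M$. Let $G_i^+$ be $G_{i-1}$ with $v$ added as a child of every vertex of $M$.
2. For each $A\in L_d(v,M)$, put $B=\{z\in M\setminus A:v\not\perp_pz\mid A\}$. Extend the pattern of $G_{i-1}$ by joining $v$ to $A\cup B$. Declare a new unshielded triple a collider exactly when its middle vertex is $v$, or it has the form $t-b-v$ with $b\in B$ and $t\in M$. If some MVR CG has this pattern and dominates $G_i^+$, keep one such graph.
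3. List $G_i^+$ followed by the kept graphs. Let $G_i$ be the first one with the fewest edges.

Step 2 may reorient edges of $G_{i-1}$. Lemma 8 in Appendix B realizes a pattern in polynomial time. All free choices are made by fixed deterministic rules.

**Algorithm 3: Learning an inclusion optimal MVR CG**

Start from the complete graph with one layer. For $d=0,1,2,\dots$:

1. Refine the current layering by Algorithm 1 with bound $d$.
2. Run Algorithm 2 with bound $d$, using an admissible ordering that depends only on the layering. Call the result $G$.
3. If $\beta(G)\le d$, return $G$.

**Theorem 2.** *For every distribution with the composition property, Algorithm 3 returns an inclusion optimal MVR CG $G$. It stops at $d=k$, where $k=\beta(G)$, after $O(n^5\lambda_k)$ tests and time $\lambda_kn^{O(1)}$.*

**Example.** Let $p$ be faithful to $a\leftrightarrow b\leftrightarrow c\leftrightarrow e\leftrightarrow a$. Algorithm 1 finds, say, $a\perp_pc$ and creates the layers $\{a,c\}$ and $\{b,e\}$. No other edge is deleted. When Algorithm 2 adds $e$ last, it has $M=\{a,b,c\}$. The choice $A=\emptyset$ gives $B=\{a,c\}$, and all four triples become colliders. This recovers the cycle.

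If instead $p$ is faithful to the *undirected* four-cycle, then it is faithful to no MVR CG. The algorithm returns a graph that displays one of its two independencies, which is optimal.

The first phase can also be replaced by a search that starts from a given Bayesian network.

**Theorem 3.** *Given a DAG I-map $D_0$ with at most $m$ parents per vertex, an inclusion optimal MVR CG that dominates $D_0$ can be found in time $2^mn^{O(1)}$.*

The proof applies Algorithm 2 to the result of backward equivalence search (Chickering and Meek, 2002).

## 5 Complexity Analysis and Advantages

By Lemma 3 and Theorem 2, the number of tests is
$$O(n^{k+5})\ \text{ under composition},\qquad 2^{k+O(\log^2k)}\,n^5\log n\ \text{ under composition and intersection}.$$
The value of $k$ need not be known in advance.

Under faithfulness, the inclusion optimal graphs are exactly those equivalent to the true graph. The algorithm of Javidian and Valtorta (2018) then has a bound that is exponential in the size of the largest node of a separation tree. Some node must contain any given component together with its parents, so this size is at least $k+1$ and can be much larger. For a bidirected path it is $n$, whereas $k\le2$.

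Theorem 3 also removes faithfulness from the separation tree approach itself. A junction tree of a triangulated undirected independence graph, with nodes of size at most $m$, yields a DAG I-map with fewer than $m$ parents per vertex.

The factor $2^k$ is necessary, by an argument that is standard for DAGs (compare Franquesa Monés et al., 2026). Take $n=k+1$ and a regular Gaussian distribution with no independencies. Every statement $x\perp y\mid S$ is the only nontrivial independence of some DAG: order the vertices as $S,x,y$, then the rest, and omit only the edge $xy$. An algorithm that skips this test cannot exclude a Gaussian distribution faithful to that DAG. It must therefore make all $\binom{k+1}{2}2^{k-1}$ tests.

## 6 Limits of Local Search and of Weaker Assumptions

The counterexample of Peña (2014) leaves open whether a richer set of local moves could succeed. The next theorem excludes this.

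**Theorem 4.** *There is a constant $c$ for which the following problem is coNP-complete. Given a rational positive definite covariance matrix, and an MVR CG $G$ of maximum degree at most $c$ that is an I-map of the corresponding Gaussian distribution, decide whether $G$ is inclusion optimal.*

Unless P = NP, therefore, no polynomial time procedure strictly improves every improvable I-map of bounded degree. Algorithm 3 escapes this obstacle because it only has to certify graphs that it has built itself.

Composition cannot be dropped either.

**Theorem 5.** *Consider a deterministic algorithm that returns an inclusion optimal MVR CG for every strictly positive binary distribution, using queries $X\perp_pY\mid S$ about arbitrary sets. If $4$ divides $n$, it makes at least $2^{n/4}$ queries on some distribution faithful to an MVR CG $H$ with $\beta(H)\le3$.*

## 7 Discussion and Conclusion

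Composition suffices for learning inclusion optimal MVR CGs, in polynomial time whenever the output has bounded boundaries. This holds even though inclusion optimality is hard to verify.

Our results assume correct test answers. With consistent tests and fixed $n$, the output is inclusion optimal with probability tending to one. We have not studied finite samples or run simulations. An inclusion optimal graph also need not have the fewest edges among all I-maps. It remains open whether Algorithm 3 can be made to run in time $2^{O(k)}n^{O(1)}$ without intersection.

## Appendix A. Proofs of Theoretical Results

**Proof of Lemma 1.** (a) For each such $x$, the vertex $y$ has no children or neighbors in $G[An(\{x,y\})]$. So $pa(y)$ separates it from $x$ in the augmented graph. Now apply composition.

(b) Let $R_y$ be the set of vertices of lower level than $y$. Composition gives $y\perp R_y\setminus pa(y)\mid pa(y)$ in $J$. For nonadjacent $x,y$ of equal level, composition and weak union give $x\perp y\mid R_y$. Contraction then gives the hypothesis for both namings of the pair. Hence all the statements in (a) belong to $J$.

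Let $X\perp_GY\mid S$. By (F2) we may assume that $R=X\cup Y\cup S$ is ancestral, and we use induction on $|R|$. Let $L$ be the set of vertices of highest level in $R$, and let a prime denote removal of $L$. By induction, $X'\perp Y'\mid S'$ is in $J$.

Let $L_1$ be the union of the components $\tau$ of $G[L]$ for which $\tau\cup pa(\tau)$ meets $X$, and put $L_2=L\setminus L_1$. Then $L_1\cup pa(L_1)$ misses $Y$, and $L_2\cup pa(L_2)$ misses $X$. The statements in (a), weak union and composition give
$$L_1\perp Y'\mid X'\cup S',\qquad L_2\perp X'\cup L_1\mid Y'\cup S'.$$
Two contractions give $X'\cup L_1\perp Y'\cup L_2\mid S'$. Weak union finishes the proof. ∎

**Proof of Lemma 2.** Two vertices can be separated exactly when they are nonadjacent, which gives (a). A separator of the ends of an unshielded triple contains the middle vertex exactly when the triple is a noncollider, which gives (b). Part (c) follows from (a) and (b).

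For (d), put $Z=bd_F(v)\cup v$ and use a level function of $G$. If $v$ is highest in $Z$, then $Z\setminus v\subseteq bd_G(v)$. Otherwise a highest $c\in Z$ has $v\to c$ in $G$. A vertex $t\in Z\setminus c$ not adjacent to $c$ in $G$ would make $t-v-c$ violate (b). So $Z\setminus c\subseteq bd_G(c)$. ∎

**Proof of Lemma 3.** In general, list all subsets of size at most $d$ in order of size.

Now assume intersection. Naor et al. (1995) construct a family of $2^dd^{O(\log d)}\log n$ subsets of $V$ such that, for all disjoint $A,B$ with $|A\cup B|\le d$, some member contains $A$ and misses $B$. The construction time is within a factor $n^{O(1)}$ of this size. For each member $R$, compute
$$A_R=\{z\in R\cap Z:\ y\not\perp_pz\mid(R\cap Z)\setminus z\}.$$
Let $L_0$ consist of $\emptyset$. Form $L_d$ by appending to $L_{d-1}$ the sets $A_R$ of size at most $d$.

Intersection gives $y\perp_p(R\cap Z)\setminus A_R\mid A_R$. If $R$ contains $A$ and misses $B$, weak union gives $A_R\subseteq A$. Contraction then gives the required statement with $A'=A_R$. ∎

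**Lemma 4.** *Steps 1 and 6 of Algorithm 1 produce layerings. If the old DAG is an I-map, the new DAG dominates it. After step 6 we have $X\perp_DY\mid S$.*

*Proof.* In step 1, let $K_1$ be the part placed first, and take any admissible ordering. Suppose $u\in K$ precedes and is adjacent to $v\in K_1$. Then $u$ is adjacent to every vertex of $W$ adjacent to $v$, so maximality gives $u\in K_1$. Thus $K_1$ can be moved to the front of $K$ without changing the DAG. The resulting ordering is admissible for the new layers.

In step 6, order $K$ as
$$T,\quad X\cap Q,\quad Y,\quad\text{the good branches},\quad Q\setminus Q',\quad\text{the other branches}.$$
Within the branches, follow a perfect ordering of $U[K]$ that starts with $Q$. No good branch is adjacent to $Q\setminus Q'$, so this ordering is perfect before the deletion.

Let $Y_{<y'}$ denote the vertices of $Y$ before $y'\in Y$. The deletion changes the parents of $y'$ from $S\cup X\cup Y_{<y'}$ to $S\cup Y_{<y'}$. Since $y'\perp_pX\mid S\cup Y_{<y'}$, the new DAG is an I-map. By contraction it displays $X\perp Y\mid S$.

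After the deletion, the only vertices of $K^-$ adjacent to both $X$ and $Y$ are those of $T$, and they precede $Y$. So the ordering is admissible for the new layering. ∎

Lemmas 5 and 6 concern a run that starts from the complete graph with one layer.

**Lemma 5.** *For a branch $C$ in step 5, the set $Q\setminus N(C)$ is nonempty. Moreover, no $T_0\subseteq N(C)\cap Q$ has a witness with both vertices in $N(C)$.*

*Proof.* Take a perfect ordering of $U[K]$ that starts with $Q$, and let $a$ be the first vertex of $C$. A shortest path from $a$ through $C$ to a vertex of $N(C)\cap Q$ has no interior vertex, since the latest interior vertex would violate perfection. So $a$ is adjacent to all of $N(C)$. As $Q$ is a maximal clique, there is $r\in Q\setminus N(C)$.

The edge $ar$ was deleted in an earlier execution of step 6. Mark the objects of that execution with a tilde. Since $a$ and $r$ still share a layer, $K\subseteq\tilde K^-$, and hence $W\cup K\subseteq\tilde W\cup\tilde K^-$. Immediately after that deletion, the vertices of $\tilde W\cup\tilde K^-$ adjacent to both $a$ and $r$ were those of $\tilde P\cup\tilde T$. Therefore $N(C)\subseteq\tilde P\cup\tilde T$. Note that $P\subseteq N(C)$.

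Suppose $T_0$ has a witness $(x',y')$ in $N(C)$. Then $y'\in\tilde T$. We have $\tilde P\subseteq W$ and $K\perp_pW\setminus P\mid P$. Contraction and weak union therefore turn (1) into
$$x'\perp_py'\mid(\tilde P\cup P\cup T_0)\setminus x'.$$
So at the earlier time $(x',y')$ was a witness for $((P\cup T_0)\cap\tilde T)\setminus x'$. This subset of $\tilde T$ omits $y'$, contradicting the minimality of $\tilde T$. ∎

Call an MVR CG $F$ *compatible* with a layering if the following hold.

- **(C1)** No arrow of $F$ points from a later layer to an earlier one.
- **(C2)** Let $a-s-b$ be unshielded in $U$, with $s$ in layer $K$. If $a,b\in W\cup K$ and at least one of them is in $K$, then $s\in An_F(\{a,b\})$.

**Lemma 6.** *Every $F$ that dominates the current DAG is compatible with the current layering.*

*Proof.* By Lemma 4, $F$ dominates all the earlier DAGs, so we may use induction along the run. The initial case is trivial. Splitting a layer preserves (C2) for triples that were already unshielded. By Lemma 2(a), the skeleton of $F$ is contained in $U$.

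Consider step 1. By (C1), some ordering lists the layers in order and lists $F$-parents before their children. By (C2) it is admissible. The first paragraph of the proof of Lemma 4 now shows that an $F$-parent in $K$ of a vertex of $K_1$ belongs to $K_1$. This preserves (C1).

Consider step 6, so that $X\perp_FY\mid S$. For all $x'\in X$ and $y'\in Y$, weak union and decomposition give $x'\perp_Fy'\mid(P\cup T)\setminus x'$. Applying (F3) to the ancestral set $W\cup An_F(\{x',y'\})$ shows that $T\cap An_F(\{x',y'\})$ is active. By minimality,
$$T\subseteq An_F(\{x',y'\}).\tag{2}$$
Every new triple subject to (C2) has the form $x'-s-y'$ with $s\in T$. So (C2) is preserved. Also, (F2) and the maximality of $X$ and $Y$ give
$$Q\cap An_F(Q')=Q'.\tag{3}$$

For (C1), we must show that an $F$-parent in $K$ of a vertex of $K^-$ belongs to $K^-$. This is clear for vertices of good branches. By (3), it remains to show that a branch $C$ is good whenever $F$ has an arrow $u\to s$ with $u\in C$ and $s\in Q'$. In the rest of the proof, $U$ is the graph before the deletion.

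Every interior vertex of an induced path in $U[K]$ is an $F$-ancestor of an end of the path. Indeed, an exception of highest level would contradict (C2).

Put $S_0=N(C)\cap Q$ and take any $r\in Q\setminus S_0$. Each $s'\in S_0$ lies on an induced path $u,\dots,s',r$, so $S_0\subseteq An_F(\{u,r\})$. Since $s$ is not an ancestor of $u$, it is an ancestor of $r$, and then so is $u$. Thus
$$S_0\subseteq An_F(r)\quad\text{for every }r\in Q\setminus S_0.\tag{4}$$

Suppose that $N(C)$ contains some $x'\in X$ and some $y'\in Y$. By (4) and (C1), no vertex of $Q\setminus S_0$ is an ancestor of either. Then (2) gives $T\subseteq S_0$, contrary to Lemma 5.

So $N(C)$ misses $X$ or misses $Y$. In particular, one of $x,y$ lies in $Q\setminus S_0$. By (3) and (4), $S_0\subseteq Q'$. Hence $C$ is good. ∎

**Lemma 7.** *Suppose that all layers of a layering are uniform and that step 2 with bound $d$ finds no witness. Let $F$ be compatible with the layering, dominate $D$, and satisfy $\beta(F)\le d$. Then (a) and (b) of Theorem 1 hold.*

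*Proof.* Fix a layer $K$. Since every list contains $\emptyset$, the empty set is not active.

Let $K'$ be a nonempty initial segment of $K$ in the given ordering. A *representative* is an MVR CG $H$ on $W\cup K'$ in which $W$ is ancestral and whose independencies are those of $F$ restricted to $W\cup K'$. Lemma 2 applies to $D[W\cup K']$ and $H$. By (C1) and (F1), $F[W\cup K]$ is a representative. Let $\ell$ be a level function of $H$, and let $\ell_0$ be its minimum on $K'$.

*Step 1: $\ell(z)\le\ell_0$ for every $z\in P$.*

Suppose $\ell(z)>\ell(u)$ with $u\in K'$. In the ancestral set $W\cup An_H(u)$, every vertex higher than $u$ lies in $W$, as do its parents. So all augmented edges at $z$ stay in $W$, and $u\perp_Hz\mid W\setminus z$. We also have $u\perp_HW\setminus P\mid P$. Intersection in $I(H)$ gives $u\perp_Hz\mid P\setminus z$, which makes $\emptyset$ active. This is a contradiction.

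Call an edge of $U[W\cup K']$ *missing* if it has an end in $K'$ and is absent from $H$. By Step 1 we can write it as $xy$ with $y\in K'$ and $\ell(x)\le\ell(y)$. Call it *high* if $\ell(y)>\ell_0$. In that case $y$ has no neighbor in $P$.

*Step 2: $H=F[W\cup K]$ has no high missing edge.*

Otherwise choose one with $\ell(y)$ maximal. By (C2), the vertices of $K$ that are $U$-adjacent to $y$ and no higher than $y$ form a clique. Let $Q$ be a maximal clique containing them and $y$. Put
$$Z=(P\cup Q)\setminus y,\qquad A=pa_H(y),\qquad B=ne_H(y)\cup\{q\in Q:\ell(q)>\ell(y)\}.$$
If $y$ is highest in $Q$, then $|A\cup B|=|bd_H(y)|\le d$. If not, a highest $q\in Q$ has no missing edge to $P\cup Q$, by the choice of $y$. Then $|A\cup B|\le|Z|\le|bd_H(q)|\le d$.

Lemma 1(a) gives $y\perp_pZ\setminus(A\cup B)\mid A$. Take $A'$ from Lemma 3. Since $B\cap P=\emptyset$ and $x\in Z\setminus(A\cup B)$, weak union shows that $(x,y)$ is a witness for $A'\cap Q$. Step 2 of the algorithm would have found it, a contradiction.

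Consequently $F[W\cup K]$ has the following property:

$(*)$ no end of a missing edge has a parent in $K'$.

This proves (b). Indeed, if (1) held in $F$, then $xy$ would be missing. By $(*)$, the ancestral set $W\cup An_F(\{x,y\})$ would miss $T$, and (F3) would make $\emptyset$ active.

*Step 3: a representative satisfying $(*)$ has no high missing edge, for any level function.*

Such an edge $xy$ would have $pa_H(y)\subseteq P$ and $ne_H(y)\cap P=\emptyset$. By Lemma 1(a) and weak union, $(x,y)$ would be a witness for $\emptyset$.

*Step 4: let $H$ satisfy $(*)$, and let $v$ be last in $K'$. Then some arrows of $H$ can be made bidirected so that the result is an equivalent MVR CG in which $v$ has no children.*

Choose $\ell$ with different values on different components. Let $Q$ be the clique consisting of $v$ and the vertices of $K'$ that are $U$-adjacent to $v$. Put $Q^+=\{q\in Q:\ell(q)>\ell(v)\}$. By Step 3, each $q\in Q^+$ is $H$-adjacent to every other vertex of $P\cup Q$. In particular $v\to q$.

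Suppose $t\notin P\cup Q$ is $H$-adjacent to $q\in Q^+$. Then $t\in K'$, and $v-q-t$ is an unshielded noncollider of $D$. Lemma 2(b) gives $q\to t$ in $H$.

Lower the level of every vertex of $Q^+$ to $\ell(v)$, and let $H'$ be the MVR CG with the same skeleton and the new levels. By Step 1 and the preceding paragraph, the only changes are that some arrows within $P\cup Q$ become bidirected. The vertex $v$ has no children in $H'$.

Suppose an unshielded triple $a-s-b$ becomes a collider, where $s\to a$ has become $s\leftrightarrow a$. Then $a\in Q^+$, $s\in P\cup Q$ and $\ell(s)\ge\ell(v)$. Since $b$ is not adjacent to $a$, we have $b\notin P\cup Q$. So the edge $bs$ is unchanged, and $b\in bd_H(s)$. This excludes $s\in Q^+$. Hence $\ell(s)=\ell(v)$, so $s$ lies in the component of $v$, and $b$ is adjacent to $v$ in $H^a$. But $(P\cup Q)\setminus v$ separates $v$ from the rest of $W\cup K'$ in $D$, and therefore in $H$. This contradiction shows that $H'$ has the pattern of $H$.

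If $v=v_i$, take $F_i=H'$. The graph $H'-v$ is a representative for $K'\setminus v$ and still satisfies $(*)$. Its boundaries have size at most $d$ by Lemma 2(d). Repeating Step 4 through the layer, and doing this for every layer, proves (a). ∎

**Proof of Theorem 1.** Combine Lemmas 4, 6 and 7. ∎

**Proof of Theorem 4.** By Lemmas 1 and 2, a dominating graph with fewer edges is a certificate of non-optimality that can be checked in polynomial time. So the problem is in coNP.

For hardness, we reduce from 3-SAT with at most four occurrences of each variable, which is NP-complete (Tovey, 1984). We construct $G$ so that it fails to be optimal exactly when the formula is satisfiable. The switches below resemble the binary choices in the polygraphs of Papadimitriou (1979).

*Switches.* A *switch* is a path $s_1,\dots,s_L$ of fixed, sufficiently large length, with the chords $s_1s_4$ and $s_{L-3}s_L$. Two bridges, called *gates*, divide it into three parts: a left *port*, a *center* and a right port. Each part contains four *terminals*. Terminals and gates are at distance at least five from one another and from the two four-cycles. A *link* is an arrow between terminals of different switches, and each terminal is used at most once.

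Take a switch $\xi_i$ for each of the $r$ variables, with its ports named after the two literals of that variable. Take switches $\kappa_j,\kappa_j'$ for each of the $q$ clauses, and two more switches $\theta,\theta'$. Insert the following links.

1. The *spine* links the centers of $\xi_1,\dots,\xi_r,\theta,\theta',\kappa_1,\dots,\kappa_q$ in this order.
2. If clause $j$ is $l_1\vee l_2\vee l_3$, link the left port of $\kappa_j$ to the port $l_1$, and its right port to the center of $\kappa_j'$. Link the two ports of $\kappa_j'$ to the ports $l_2$ and $l_3$, respectively.
3. Link the left port of $\theta$ to the center of $\xi_1$, and the center of $\kappa_q$ to the left port of $\theta'$.

*The distribution.* Let $\Omega$ be five times the identity minus the adjacency matrix of a switch. Give the switches $\Delta$ independent vectors $\varepsilon_\Delta\sim N(0,\Omega)$. Let $O$ be the set of all switch vertices. Put $X_w=\varepsilon_w+\varepsilon_u$ for each link $u\to w$, and $X_z=\varepsilon_z$ for all other $z\in O$.

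For a gate $e=ab$ of $\Delta$, let $g_e=\mathbf 1_a-\mathbf 1_b$ and $\Omega_e=\Omega-g_eg_e^\top$. The matrix $\Omega_e$ has two irreducible diagonal blocks, one on each side of $e$. Both are strictly diagonally dominant with nonpositive off-diagonal entries. So they are positive definite and have entrywise positive inverses. It follows that $\gamma_e=1-g_e^\top\Omega^{-1}g_e$ is positive, and that $\Omega^{-1}g_e=\gamma_e\Omega_e^{-1}g_e$ has no zero entry. Add the *gate variable*
$$y_e=g_e^\top\Omega^{-1}\varepsilon_\Delta+\eta_e,$$
where the $\eta_e\sim N(0,\gamma_e)$ are independent of one another and of the $\varepsilon_\Delta$. Then $\operatorname{Var}(y_e)=1$ and $\operatorname{Cov}(\varepsilon_\Delta,y_e)=g_e$. In particular, $a$ and $b$ are the only vertices of $O$ correlated with $y_e$.

Let $M_\Delta$ consist of $\Delta$ and the tails of the links into $\Delta$. The regression of $y_e$ on $X_O$ has nonzero coefficients exactly on $M_\Delta$. The joint covariance matrix is rational, positive definite and computable in polynomial time.

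*The graph.* In $G$, join the correlated pairs of $O$ by bidirected edges. These are the switch edges and, for each link $u\to w$, the three edges from $w$ to $u$ and to the two vertices next to $u$ in its switch. Give each gate variable of $\Delta$ the parent set $M_\Delta$. The degrees are bounded, and $G$ is an I-map by Lemma 1(b).

*A satisfying assignment improves $G$.* Choose one gate in each switch, and call its port *detached*.

- In $\xi_i$, detach the true literal.
- In $\theta$ and $\theta'$, detach the left port.
- In $\kappa_j$, detach the right port if $l_1$ is true, and the left port otherwise.
- In $\kappa_j'$, leave attached a port linked to a true literal, if there is one.

Let $F$ have the links as arrows and the switch edges as bidirected edges, except that each chosen gate $e=ab$ is replaced by $a\leftarrow y_e\to b$. The other gate variables keep their parents. All arrows point forward in the following order, so $F$ is an MVR CG:

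1. the chosen gate variables;
2. the detached ports of $\theta$, the $\kappa_j$ and the $\kappa_j'$;
3. the rest of each $\kappa_j'$ whose $l_1$ is true;
4. the rest of each spine switch, in spine order;
5. the rest of each other $\kappa_j'$;
6. the detached ports of $\theta'$ and the $\xi_i$;
7. the other gate variables.

For a chosen gate, $\varepsilon_\Delta-g_ey_e$ is independent of $y_e$ and has covariance $\Omega_e$. Hence every variable is a linear function of its $F$-parents plus an error, and the errors are correlated only along bidirected edges of $F$. By Lemma 1(b), $F$ is an I-map.

Vertices nonadjacent in $G[O]$ have disjoint ancestor sets in $F$ with no edge between them, so they are marginally separated in $F$. A gate variable of $\Delta$ is adjacent in $F^a$ only to vertices of $M_\Delta$. So Lemma 1(b) gives $I(G)\subseteq I(F)$. The inclusion is strict because the chosen gates are absent from $F$.

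*An improvement yields a satisfying assignment.* Now let $F$ be any MVR CG that dominates $G$, with level function $\ell$. Again, a gate variable of $\Delta$ is adjacent in $F^a$ only to vertices of $M_\Delta$. We repeatedly use the fact that two correlated Gaussian variables remain dependent given a set that is independent of one of them. We make four observations.

(i) *If $z\in O$ is a proper $F$-ancestor of $z'\in O$, then $z\to z'$ is a link.* A vertex marginally separated from $z'$ in $F$ is also marginally separated from $z$. Hence the closed neighborhood of $z$ in $G[O]$ is contained in that of $z'$. Switches are triangle-free with minimum degree two, so $z$ and $z'$ lie in different switches. Among the three edges arising from a link $u\to w$, the containment holds only for $z=u$ and $z'=w$.

(ii) *Every switch edge other than a gate is a bidirected edge of $F$.* Otherwise, by (i), its ends are nonadjacent, and so are separated by the parents of one of them. These parents are gate variables and possibly the tail of a link into the switch. One end of the edge is neither the head of a link nor an end of a gate, and it is independent of all these variables. This is a contradiction. Thus each part of a switch lies within one component of $F$.

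(iii) *For a link $u\to w$, either $\ell(u)<\ell(w)$ or $u\leftrightarrow w$ in $F$.* If $u$ is not an ancestor of $w$, then by (i) all their parents are gate variables, which are independent of both. So $u$ and $w$ are adjacent, and the edge is bidirected.

(iv) Call a gate *cut* if its ends lie in different components of $F$. *At most one gate of a switch is cut. No gate is cut if the center of the switch shares a component with another center.*

To prove (iv), let $e=ab$ be a cut gate of $\Delta$, and let $e'$ be the other gate. By (i), $a$ and $b$ are nonadjacent and $An_F(\{a,b\})\subseteq\{a,b,y_e,y_{e'}\}$. Since $y_{e'}$ is independent of $a$, separating $a$ from $b$ requires $y_e$ to be a parent of one of them, say of $a$. Then $y_{e'}\notin bd(a)$, because gate variables are nonadjacent in $F^a$. As $a$ and $b$ are correlated, they are connected in $F[An(\{a,b\})]$. By (i), this forces $y_e\in bd(b)$. Thus $y_e\in\tau\cup pa(\tau)$ for the component $\tau$ containing the center of $\Delta$. It follows that $\tau\cup pa(\tau)\subseteq M_\Delta\cup y_e$, which proves both assertions.

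Make a literal true if the gate of its port is cut. By (iv) this is consistent. Suppose that some clause $j$ receives no true literal. We show that $F$ is equivalent to $G$.

Every switch has an uncut gate. So there is a route through uncut gates and links from the center of $\kappa_j$ to the center of some $\xi_i$. The spine closes this route to a cycle. By (ii) and (iii), the level is constant on the cycle, and the cycle lies in one component $\tau$.

This component contains the centers of $\theta$ and $\theta'$, so their gates are uncut. The links of type 3 now close cycles that place the whole spine in $\tau$. By (iv), every spine switch lies entirely in $\tau$. The center of each $\kappa_h'$ is then on a cycle through $\kappa_h$ and an uncut gate of $\kappa_h'$. So these switches also lie in $\tau$, and $O\subseteq\tau$.

No gate variable can now belong to $\tau\cup pa(\tau)$. Hence the vertices of $O$ have no parents, and all correlated pairs in $O$ are adjacent in $F$. Each gate variable has no children or neighbors, and its nonzero regression coefficients force its parent set to be all of $M_\Delta$. By Lemma 2(c), $F$ is equivalent to $G$. ∎

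**Proof of Theorem 5.** Let $n=4r$. Let $H$ consist of two bidirected paths $a_1,\dots,a_r$ and $b_1,\dots,b_r$, joined by the paths $a_j\leftrightarrow c_j\leftrightarrow d_j\leftrightarrow b_j$. Every DAG has a strictly positive faithful binary distribution (Meek, 1995). Replacing bidirected edges by hidden common causes therefore gives a strictly positive $p$ on $\{-1,1\}^V$ that is faithful to $H$.

There are $2^r$ sets $R$ that contain all $a_j,b_j$ and exactly one of $c_j,d_j$ for each $j$. Each induces a graph with two components, and each proper superset induces a connected graph. Define
$$p_R(x)=p(x)+\epsilon\prod_{v\in R}x_v,$$
with $\epsilon>0$ small enough to preserve positivity and all the dependencies of $p$. Margins on sets that do not contain $R$ are unchanged.

A nontrivial statement $X\perp_HY\mid S$ requires $H[X\cup Y\cup S]$ to be disconnected. So a query distinguishes $p$ from $p_R$ only if $X\cup Y\cup S=R$. An algorithm making fewer than $2^r$ queries on $p$ therefore returns the same graph on some $p_R$. That graph is equivalent to $H$. But the two components of $H[R]$ are dependent under $p_R$, since their joint law has changed and their separate laws have not. So the graph is not an I-map of $p_R$. ∎

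## Appendix B. Proofs for Correctness of the Algorithms

The next lemma adapts the elimination method of Dor and Tarsi (1992).

**Lemma 8.** *Given a skeleton with designated unshielded colliders, one can find an MVR CG with this pattern, or report that none exists, in polynomial time.*

*Proof.* We need $\ell$ such that, for each unshielded triple $a-s-b$, we have $\ell(s)\ge\max\{\ell(a),\ell(b)\}$ exactly when the triple is designated. Call a nonempty set $L\subseteq R$ a *top* of $R$ if the triples inside $R$ satisfy two conditions:

- no noncollider has its middle vertex in $L$;
- every collider with an end in $L$ has its middle vertex in $L$.

If a solution exists, the highest vertices of any nonempty $R$ form a top. If a top exists, one can be found by closing some single vertex under the second condition. Remove tops successively from $V$ and give them decreasing levels. The first top that meets a triple contains its middle vertex exactly when the triple is designated. So if the process exhausts $V$, it yields a solution. ∎

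In Algorithm 2, contraction gives $v\perp_pV_{i-1}\setminus M\mid M$. By induction and Lemma 1(b), $G_i^+$ is an I-map, and
$$I(G_{i-1})\subseteq I(G_i^+)\subseteq I(G_i)\subseteq I(p).$$
The statement $v\perp V_{i-1}\setminus pa_D(v)\mid pa_D(v)$ belongs to $I(G_i^+)$. Hence $G_n$ dominates $D$.

**Lemma 9.** *Let $H$ be an MVR CG on $V_i$ that dominates $G_i^+$. Suppose that $v=v_i$ has no children in $H$, that $|bd_H(v)|\le d$, and that $H-v$ is equivalent to $G_{i-1}$. Then Algorithm 2 keeps a graph with no more edges than $H$.*

*Proof.* Since $v\perp_HV_{i-1}\setminus M\mid M$, the vertices adjacent to $v$ in $H^a$ belong to $M$. They exhaust $M$, for otherwise step 1 could remove another vertex. As $v$ is childless, every vertex of $M$ has level at most that of $v$.

Lemmas 1(a) and 3 give $A\in L_d(v,M)$ with
$$A\subseteq pa_H(v),\qquad v\perp_pM\setminus(A\cup ne_H(v))\mid A.$$
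The corresponding set $B$ is thus contained in $ne_H(v)$. Obtain $H'$ from $H$ by deleting the edges between $v$ and the vertices outside $A\cup B$.

We check that $H'$ is an I-map, using Lemma 1(b) with the levels of $H$. The only new requirements are $v\perp_pz\mid A$ for the vertices $z\notin A\cup B\cup v$ that are no higher than $v$. For $z\in M$, this is the definition of $B$. For $z\notin M$, it follows by contraction from $v\perp_pz\mid pa_H(v)$ and $v\perp_ppa_H(v)\setminus A\mid A$.

So $H'$ also satisfies the hypotheses, and $M$ is the set of vertices adjacent to $v$ in $(H')^a$. Consider an unshielded triple $t-b-v$ with $b\in B$. If it is a collider, then $t\in M$. Conversely, if $t\in M$, then $t$ is no higher than $b$, so the triple is a collider. Triples with middle vertex $v$ are colliders, and triples $t-a-v$ with $a\in A$ are not. Thus $H'$ has the pattern constructed for $A$, and a graph equivalent to $H'$ is kept. ∎

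**Proof of Theorem 2.** The algorithm stops at some $d\le n-1$.

*Optimality.* Let $F$ dominate the output $G$. Then $F$ dominates $D$, and $\beta(F)\le\beta(G)\le d$ by Lemma 2(d). Take the graphs $F_i$ of Theorem 1. We show by induction that $F_i$ is equivalent to $G_i$.

Since $I(G_i)\subseteq I(G)\subseteq I(F)$, the graph $F_i$ dominates $G_i$, and hence $G_i^+$. By (F1) and the induction hypothesis, $F_i-v_i$ is equivalent to $G_{i-1}$. Lemma 9 shows that $G_i$ has no more edges than $F_i$. By Lemma 2(c) they are equivalent. The case $i=n$ proves that $G$ is inclusion optimal.

*The stopping stage.* Suppose $k=\beta(G)<d$. The graph $G$ dominates the DAG of stage $k$, so Theorem 1 applies at that stage with $F=G$. If Algorithm 1 had made a later deletion, the first such deletion would have put a statement (1) of that layering into $I(G)$. This contradicts Theorem 1(b). Hence stages $k$ and $d$ use the same layering, the same ordering and the same sets $M$.

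The graphs $F_i$ supplied at stage $k$ have $\beta(F_i)\le k$. By the induction above, they are equivalent to the graphs $G_i$ of stage $d$. Suppose the two stages have the same $G_{i-1}$. Lemma 9, with bound $k$ and $H=F_i$, shows that the least number of edges at stage $d$ is already attained at stage $k$. The list at stage $k$ is an initial segment of the list at stage $d$, so both stages select the same $G_i$. By induction, stage $k$ would have returned $G$, a contradiction.

*Cost.* Step 2 of Algorithm 1 runs at most $\binom n2+k+1$ times. Each run considers at most $n^2$ pairs $(Q,y)$ and uses $O(n\lambda_k)$ tests per pair. Steps 3 and 4 use $O(2^kn^2)$ tests per execution. Each of the $k+1$ runs of Algorithm 2 uses $O(n^3\lambda_k)$ tests. Since $\lambda_k\ge2^k$, the total is $O(n^5\lambda_k)$. All other work takes polynomial time per set considered. ∎

**Proof of Theorem 3.** We use two published facts about a DAG $D$.

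- The chain components of its essential graph, in a topological order, form uniform layers on its skeleton. The admissible orderings give exactly the DAGs equivalent to $D$ (Andersson et al., 1997).
- If $I(D)\subsetneq I(D')$ for a DAG $D'$, then deleting one edge from some DAG equivalent to $D$ gives a DAG $D''$ with $I(D'')\subseteq I(D')$ (Chickering, 2002).

By the first fact, this layering has an active set exactly when some equivalent DAG has an edge whose deletion leaves an I-map. Starting from $D_0$, make such deletions for as long as possible, recomputing the layering each time. By Lemma 2(d), cliques always have at most $m+1$ vertices, so this takes time $2^mn^{O(1)}$. The final layering has no active set. By the second fact, every DAG dominating the final DAG $D$ is equivalent to it.

Let $F$ be an MVR CG dominating $D$, with level function $\ell$. We show that $F$ is compatible with the final layering.

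Given an admissible ordering, form an ordering $\sigma$ that lists $An_F(V_1)$, then the rest of $An_F(V_2)$, and so on, with $F$-parents before their children. (Lam et al., 2022, similarly move ancestors forward.) For each $y$, restrict $F$ to the initial segment of $\sigma$ ending at $y$, and let $\tau_y$ be the component of $y$ there. Let $D_\sigma$ be the DAG in which $y$ has parents $(\tau_y\cup pa_F(\tau_y))\setminus y$. These parents separate $y$ from its other predecessors in $F$, so $I(D_\sigma)\subseteq I(F)$.

On each initial segment, the augmented graph of $D_\sigma$ is a subgraph of that of $F$. Applied to $An_F(V_i)$, this shows that $v_i\perp V_{i-1}\setminus pa_D(v_i)\mid pa_D(v_i)$ holds in $D_\sigma$. So $D_\sigma$ dominates $D$ and is equivalent to it. Every arrow of $F$ is an arrow of $D_\sigma$, which gives (C1).

For (C2), uniformity places both ends of the triple $a-s-b$ in $K$. Suppose $s\notin An_F(\{a,b\})$. Use an admissible ordering that begins with $W$ and then $a$. In $\sigma$, the vertex $a$ precedes $s$. Since the triple is a noncollider, $D_\sigma$ contains $a\to s\to b$, and so $\ell(a)\le\ell(s)\le\ell(b)$. Exchanging the roles of $a$ and $b$ shows that the three levels are equal. Hence $a\in\tau_s$ and $s\in\tau_b$. Therefore $a\in\tau_b$, and $a$ is adjacent to $b$ in $D_\sigma$, a contradiction.

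Since $\beta(F)\le m$, Lemma 7 applies. Run Algorithm 2 with $d=m$, listing all of the at most $2^m$ subsets of $M$. The optimality argument in the proof of Theorem 2 shows that the output is inclusion optimal. It dominates $D$, and hence $D_0$. ∎
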